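\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace]{cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Stationary Points of Quantile Regression with Non-Convex Penalties Are Hard to Find, Even under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for quantile regression with the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty aim at a stationary point. Their general guarantees either bound a residual, or bound the distance to a stationary point with uncontrolled constants. One might hope that noise in the responses keeps these constants moderate. We prove that the problem stays hard in the Gaussian linear model. Our designs are orthonormal up to a vanishing error, the true coefficients are sparse, and the tuning parameter has the usual order $\sqrt{\log P/n}$. With overwhelming probability over the noise, every point within $n^{c}$ standard errors of a stationary point solves a given instance of a UEOPL-complete problem. Under cryptographic assumptions, therefore, no efficient iteration approaches the stationary set at any polynomial rate with polynomial constants. On the same data, penalized least squares is strongly convex. The proof shows that cubic polynomials are hard to make stationary to inverse-polynomial \emph{relative} accuracy, and then uses the randomness of the noise to cancel its own effect at exponentially many scales of magnitude.
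\end{abstract}

\section{Introduction}

Quantile regression \cite{koenker} describes how covariates act on each part of a conditional distribution, and it tolerates outliers and heavy tails. When only a few covariates matter, it is combined with a sparse penalty. The SCAD \cite{fanli} and MCP \cite{zhang} penalties avoid the bias of the $l_1$ norm \cite{wangwuli}, but the objective is then neither convex nor smooth. Global minimization with concave penalties is strongly NP-hard \cite{chenge}, so the accepted goal is a point that satisfies the Karush--Kuhn--Tucker (KKT) conditions.

Coordinate descent \cite{peng} and the local linear approximation (LLA) \cite{gu} pursue this goal through a sequence of convex problems. Under regularity conditions, two LLA steps suffice if all nonzero coefficients are large \cite{fanxuezou}. To speed up the general case, Mirzaeifard, Venkategowda, Gogineni and Werner \cite{siad} proposed SIAD, a single-loop alternating direction method of multipliers (ADMM) with vanishing smoothing. They report a rate of $o(k^{-1/4})$ for its stationarity residual. Related composite problems now admit residual $\varepsilon$ in $O(\varepsilon^{-3})$ iterations with smoothing \cite{yuan}, and in $O(\varepsilon^{-2})$ iterations without it under a subtransversality condition \cite{lin}. The latter work also gives linear convergence under a Kurdyka--\L{}ojasiewicz condition, with constants that depend on the trajectory. These results leave a basic question open: can a KKT point be located in polynomial time?

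Worst-case theory suggests caution. For quadratic programs, finding a local minimizer is NP-hard \cite{ahmadi} and finding a KKT point is CLS-complete \cite{fghs}; see also \cite{deligkas}. Those reductions need exact data, whereas regression responses are random. Randomness removes degeneracy, and it can make slow algorithms fast \cite{spielman,cortild}. Moreover, the known route to hardness under noise is closed here. Perturbed Nash equilibrium problems are hard because inverse-polynomial approximation is already hard \cite{cdt,bbhr}. In our problem an inverse-polynomial residual is easy to reach.

We show that the answer is nevertheless negative, unless the class UEOPL (unique end of potential line) can be solved in randomized polynomial time. This class contains parity games, simple stochastic games and P-matrix complementarity \cite{fgms}, and it is hard under cryptographic assumptions \cite{bpr,hy}. Our contributions are the following.
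\begin{itemize}
\item For every quantile level and both penalties, locating a KKT point is UEOPL-hard \emph{on average over the noise} in the model $\bv y=\bv X\bs\beta+\sigma\bs\xi$, even when $\bv X\T\bv X/n\to\bv I$ (Theorem~\ref{thm:main}). To our knowledge, this is the first hardness result for stationary points of a penalized regression problem with independent random errors.
\item The hardness holds at polynomial accuracy in the coefficients. It also rules out a linear rate with polynomial constants for the residual, whatever the smoothing schedule (Corollary~\ref{cor}).
\item Two intermediate problems are shown to be UEOPL-hard: relative-accuracy KKT points of cubic polynomials on a cube (Theorem~\ref{thm:cubic}), and KKT points of separable concave quadratic programs with a randomly perturbed right-hand side (Theorem~\ref{thm:noise}).
\end{itemize}

Several ingredients are borrowed. Geometrically decreasing gate weights go back to Krentel \cite{krentel}. The checkpoints resemble Bennett's pebbling \cite{bennett}, as used in \cite{bpr,hy,fgms}. Relative accuracy was studied for pure equilibria of congestion games in \cite{skopalik}, where it is measured against a player's current cost. Repeated folding is due to Ben-Tal and Nemirovski \cite{bn}, and its form for the parabola appears in \cite{yarotsky}. Averaging noise over copies is used in \cite{bbhr}. The new steps are the relays of Section~\ref{sec:cubic} and the averaging of random phases in Section~\ref{sec:concave}.

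Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:constr} builds the designs, and Section~\ref{sec:proof} proves that they are hard. Section~\ref{sec:cons} draws the consequences for algorithms, and Section~\ref{sec:concl} concludes.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are bold, $\bv A_{:,j}$ is a column of $\bv A$, and $\bv e_1$ is the first unit vector. An unmarked norm is Euclidean or spectral. The symbols $O_M(\cdot)$ and $O_Q(\cdot)$ hide a fixed polynomial in $M$ and in $Q$, respectively, while $O(\cdot)$ hides a constant. We set $\sgn 0=+$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sparse Quantile Regression Framework}
Given $\bv X\in\mathbb R^{n\times P}$ with rows $\bv x_i\T$ and $\bv y\in\mathbb R^n$, the problem of \cite{siad} is
\begin{equation}\label{eq:qr}
\min_{\bv w}\ \sum_{i=1}^n\rho_\tau(y_i-\bv x_i\T\bv w)+n\sum_{j=1}^P g_{\lambda,\gamma}(w_j),
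\qquad \rho_\tau(z)=\tau z+(-z)_+ .
\end{equation}
The penalty is even and vanishes at zero. For $w>0$ its derivative is $(\lambda-w/\gamma)_+$ for MCP, where $\gamma>1$, and $\min\{\lambda,(\gamma\lambda-w)_+/(\gamma-1)\}$ for SCAD, where $\gamma>2$. We fix the penalty type and rational values of $\tau\in(0,1)$ and $\gamma$. Put $\varrho=1/\gamma$ for MCP and $\varrho=1/(\gamma-1)$ for SCAD, so that $\varrho<1$. In both cases $g''=-\varrho$ on $(\lambda,\gamma\lambda)$ and $g'=0$ on $(\gamma\lambda,\infty)$. Also $\partial g(0)=[-\lambda,\lambda]$, and $\lambda-|w|\le|g'(w)|\le\lambda$ for $w\ne0$.

A triple $(\bv w,\bv z,\bs\Psi)$ is \emph{$\varepsilon$-KKT} if, for all $i$ and $j$,
\begin{equation}\label{eq:kkt}
\Psi_i\in\partial\rho_\tau(z_i),\qquad
\|\bv z+\bv X\bv w-\bv y\|_\infty\le\varepsilon,\qquad
\dist\big(\bv X_{:,j}\T\bs\Psi,\ n\,\partial g_{\lambda,\gamma}(w_j)\big)\le\varepsilon .
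\end{equation}
When $\varepsilon=0$ we call $\bv w$ a \emph{KKT point}. Every local minimizer is one.

\subsection{Smoothing Approximation}
SIAD replaces $\rho_\tau$ by a loss whose derivative is $\tau-\frac12+\frac12\max\{-1,\min\{1,z/\mu\}\}$. Both smoothing and a very small residual amount to a small change of the response.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item A stationary point of the $\mu$-smoothed problem is a KKT point of \eqref{eq:qr} for some $\bv y'$ with $\|\bv y'-\bv y\|_\infty\le\mu$.
\item Let $\bv X,\lambda,\bar{\bv y},\varepsilon_0$ be rational, of encoding length $\mathcal L$, with $\|\bar{\bv y}-\bv y\|_\infty\le\varepsilon_0/4$ and $\varepsilon_0>0$. There is $\varepsilon=2^{-\mathrm{poly}(\mathcal L)}$ such that any rational $\varepsilon$-KKT triple for $\bv y$ yields, in polynomial time, a KKT point for some $\bv y'$ with $\|\bv y'-\bv y\|_\infty\le\varepsilon_0$.
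\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, move to zero each residual of size less than $\mu$.

For the second, take $\varepsilon\le\varepsilon_0/4$. The graphs of $\partial\rho_\tau$ and $\partial g$ are finite unions of closed rational segments and rays. Fix the pieces used by the given triple. Over these pieces, minimize the last residual in \eqref{eq:kkt} subject to $\|\bv z+\bv X\bv w-\bar{\bv y}\|_\infty\le\varepsilon_0/2$. This linear program has size polynomial in $\mathcal L$ and value at most $\varepsilon$. A nonzero value would be at least $2^{-\mathrm{poly}(\mathcal L)}$, so for suitable $\varepsilon$ the value is zero. Take $\bv y'=\bv z+\bv X\bv w$ at an optimum.
\end{proof}

\subsection{The Line Problem}
\begin{definition}[\cite{fgms}]
An instance of \textsc{Line} consists of circuits $S:\{0,1\}^{m_0}\to\{0,1\}^{m_0}$ and $V:\{0,1\}^{m_0}\to\{0,\dots,2^m-1\}$ with $S(0)\neq0$ and $V(0)=0$. Call $x$ a \emph{vertex} if $S(x)\ne x$, and call $V(x)$ its \emph{meter}. A solution is one of the following:
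\begin{enumerate}
\item an \emph{end}: a vertex $x$ such that $S(x)$ is not a vertex with meter $V(x)+1$;
\item a \emph{collision}: two distinct vertices with the same meter.
\end{enumerate}
\end{definition}
This is the problem \textsc{UniqueForwardEOPL+1} of \cite{fgms}, which the reductions there show to be UEOPL-complete. We write meters as $m$-bit strings, most significant bit first. By prefixing a zero, we may assume that no vertex has meter $(1,\dots,1)$. Let $M\ge2$ be the size of the instance.

\section{Hard Designs for Sparse-Penalized Quantile Regression}\label{sec:constr}
We pass from \textsc{Line} to a cubic polynomial, then to a concave program, and then to a design. No step looks at the noise.

\subsection{The Cubic Polynomial}\label{sec:cubic}
\begin{definition}
Let $F=\sum_I c_I\bv b^I$ be a polynomial on a unit cube. Let $\omega_i$ be the sum of $|c_I|$ over the monomials that contain $b_i$. A point $\bv b$ of the cube is a \emph{relative $\eta$-KKT point} if
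\begin{equation}\label{eq:rel}
\partial_iF(\bv b)\,(b_i-b')\le\eta\,\omega_i\qquad\text{for all $i$ and all $b'\in[0,1]$.}
\end{equation}
\end{definition}

Take a circuit, made of half adders and the constant $1$, that computes $V(x)$ and decides whether $S(x)\ne x$. Let $\bv q(x)\in\{0,1\}^K$ list its wire values, inputs included. If $x$ is a vertex, we call $\bv q(x)$ a \emph{record} with meter $V(x)$. A half adder with inputs $q_1,q_2$, carry $q_3$ and sum $q_4$ is described by $q_1+q_2-2q_3-q_4=0$. Hence there are affine forms $\phi_r(\bv q,\bs\theta)$ whose common Boolean zeros are exactly the records $\bv q$ paired with their meters $\bs\theta$. Their coefficients are integers, and those of $\bv q$ have size at most $2$. Define the quadratic \emph{defect}
\begin{equation}
D(\bv x,\bs\theta)=40\Big(\sum_{i=1}^K x_i(1-x_i)+\sum_r\phi_r(\bv x,\bs\theta)^2\Big).
\end{equation}

All variables of $F$ lie in $[0,1]$. A \emph{register} is a block of $K$ variables. It comes with two scalar variables, its \emph{latch} and its \emph{flag}, and with a \emph{target} meter.
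\begin{itemize}
\item For $l\le m$, the \emph{checkpoint} register $\bv p_l$ has latch $a_l$, flag $s_l$ and target $(s_1,\dots,s_{l-1},0,1,\dots,1)$.
\item The variables $s_{m+1},\dots,s_L$ are NAND gates. The first $mK$ of them read the pairs $(s_l,p_{l,i})$. Each later gate reads two earlier variables $s_j$.
\item For $l\le L$, the \emph{relay} register $\bv r_l$ has latch $a_l'$, flag $s_l'$ and target $(s_1,\dots,s_{\min(l,m)},1,\dots,1)$.
\end{itemize}
The gates form a polynomial-size circuit with $K$ outputs $\bv o$. If $s_1=\dots=s_m=0$, it outputs $\bv q(0)$. Otherwise it finds the last $i\le m$ with $s_i=1$, reads the input wires $x$ of $\bv p_i$, and outputs $\bv q(S(x))$.

Let $D_l$ and $D_l'$ be the defects of $\bv p_l$ and $\bv r_l$ at their targets. Put $A_l=D_l-1$ for $l\le m$. For a gate $s_l$ with inputs $\iota$ and $\iota'$, put $A_l=2\iota+2\iota'-3$. With $\delta$ the reciprocal of a sufficiently large fixed power of $M$, let $\eta=\delta^8$ and
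\begin{multline}\label{eq:F}
F=\sum_{l=1}^{L}\delta^{5l}\Big[a_l(D_l-3)+\delta\,s_lA_l+\delta^2a_l'(D_l'-3)+\delta^3s_l'(D_l'-1)\\
+\delta^4s_l'\big(\|\bv p_l-\bv r_l\|^2+\|\bv r_{l-1}-\bv r_l\|^2\big)\Big]+\delta^{5L+5}\|\bv r_L-\bv o\|^2 .
\end{multline}
Summands that involve $\bv r_0$, or $\bv p_l$ with $l>m$, are omitted. Informally, $(s_1,\dots,s_m)$ is a counter. The gates compute the next record at a tiny weight, and the relays lift it level by level to the checkpoint that advances the counter.

\subsection{The Concave Program}\label{sec:concave}
This step applies to any rational cubic $F$ with all $\omega_i>0$; variables that do not occur can be dropped. Let $|F|$ be its encoding length, and let $Q=\lceil C(|F|/\eta)^2\rceil$ for a large constant $C$. Scaling does not affect \eqref{eq:rel}, so we rescale $F$ to have $3600\max_i\omega_i=Q^{-12}$. Up to a constant,
\begin{equation}\label{eq:split}
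F=\sum_I|c_I|f_I-4\sum_i\omega_ib_i^2,\qquad f_I=\sgn(c_I)\bv b^I+4\sum_{i\in I}b_i^2 ,
\end{equation}
where $i\in I$ ranges over the distinct variables of the monomial. We also use
\begin{equation}
h(v,b)=\frac{v^2}{2}+\frac b{30}\Big(v-\frac{v^3}3\Big)+\frac{b^2}{900}\qquad\text{on }[-1,1]\times[0,1].
\end{equation}
These functions have at most three variables and are strongly convex near their boxes, with absolute constants. Indeed, $\|\nabla^2\bv b^I\|\le6<8$, while $h_{vv}\ge\frac{14}{15}$, $|h_{vb}|\le\frac1{30}$ and $h_{bb}=\frac1{450}$.

To \emph{install} such a function with cost $c>0$ means the following. Add a variable $e$ with objective term $ce$. Impose $T-e\le0$ for every tangent plane $T$ at a grid of mesh $Q^{-2}$ in the box. Also impose $e\le C_0$, where the constant $C_0-3$ bounds all these planes on $[-2,2]^3$.

The program has the constraints $0\le b_i\le1$, and each $f_I$ is installed with cost $|c_I|$. The difficulty lies in the terms $-4\omega_ib_i^2$. They are exponentially small, and noise would swamp a coefficient that represented one of them directly.

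A \emph{ladder of depth $J$ on $b$} has its own variables $v_0,\dots,v_J$, the constraints
\begin{equation}\label{eq:fold}
\pm2v_k-v_{k+1}\le1\quad(0\le k<J),\qquad v_J\le1,
\end{equation}
and the objective terms
\begin{equation}\label{eq:ladder}
-\frac{13}{30}v_0^2+\frac2{45}v_0+\sum_{k=1}^J4^{-k}v_k .
\end{equation}
In addition, $h(v_J,b)$ is installed with cost $4^{-J}$. When $v_{k+1}=2|v_k|-1$, we have $\frac12v_k^2=\frac14(\frac12v_{k+1}^2+v_{k+1})+\frac18$. A ladder thus represents a parabola in $v_0$ with a fine ripple controlled by $b$. Noise will only change the phase at which $v_0$ meets the ripple.

Choose $J_i$ with $Q^3\le3600\,\omega_i4^{J_i}<4Q^3$, and attach $R_i=\lceil3600\,\omega_i4^{J_i}\rceil$ ladders of depth $J_i$ to $b_i$. Then
\begin{equation}\label{eq:J}
2^{J_i}\ge Q^7,\qquad J_*:=\max_iJ_i=O(|F|+\log Q).
\end{equation}
Let $\bv u\in\mathbb R^p$ list all variables, measured from the point $b_i=\frac12$, $v_k=0$, $e=C_0-1$. Let $\mathcal C$ index the variables $v_0$. With a perturbation $\bs\nu$ of the right-hand side, the program reads
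\begin{equation}\label{eq:cp}
\min_{\bv u}\ \Phi(\bv u)=\bv c\T\bv u-\frac{13}{30}\sum_{j\in\mathcal C}u_j^2
\qquad\text{subject to}\qquad \bv a_i\T\bv u\le d_i+\nu_i\quad(i\le N).
\end{equation}
Here $p,N=O_Q(1)$. For a constant $B\ge1$, we have $\|\bv c\|_\infty,\|\bv a_i\|_1\le B$ and $\frac12\le d_i\le B$. If $\|\bs\nu\|_\infty\le Q^{-4}$, downward induction in \eqref{eq:fold} gives $|v_k|\le1+Q^{-4}$ at every feasible point. We may therefore also assume that such points satisfy $\|\bv u\|_\infty\le B$.

\subsection{The Design}
Fix a rational $\alpha\in(0,1)$. Let $H$ be a sufficiently large fixed power of $Q$, and put
\[
n=H^{2\lceil2/\alpha\rceil},\qquad \Lambda=4\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad \sigma=\frac1{2H^3Q^5},\qquad \kappa=\frac{15\varrho}{13H^2}.
\]
For large $Q$ we have $\Lambda\le Q$. Set $\bar w_j=(1+\gamma)\Lambda/2$ for $j\in\mathcal C$, and $\bar w_j=2\gamma\Lambda$ otherwise. These values lie in the concave and flat zones of $g_{\Lambda,\gamma}$, respectively.

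For each $j\le p$, append to the constraints of \eqref{eq:cp} $2H^2$ copies each of $(1+\chi_j)u_j\le2B$ and $-u_j\le2B$. Write the enlarged unperturbed system as $\bv A\bv u\le\bv d$. The number $\chi_j$ is determined by
\begin{equation}\label{eq:colsum}
\frac{\tau}{2H}\bv 1\T\bv A_{:,j}=g'_{\Lambda,\gamma}(\bar w_j)-\kappa c_j .
\end{equation}
Since $\bv 1\T\bv A_{:,j}=2H^2\chi_j+O_Q(1)$, we have $\chi_j=O_Q(1/H)$. Finally, define
\begin{equation}\label{eq:design}
\bv X=\sqrt n\begin{pmatrix}\frac1{2H}\bv A&\frac1{2H^3}\bv d\,\bv e_1\T\\[2pt] \bv 0&\bv I\end{pmatrix},\qquad
\bs\beta=\frac1{\sqrt n}\begin{pmatrix}\bar{\bv w}\\ \bv e_1\end{pmatrix},\qquad \lambda=\frac{\Lambda}{\sqrt n},
\end{equation}
where the identity block brings the number of rows to $n$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Solving \textsc{Line} with a quantile regression solver}\label{alg}
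Build $F$ by \eqref{eq:F}, the program \eqref{eq:cp}, and $(\bv X,\bs\beta,\lambda)$ by \eqref{eq:design}\;
Draw $\bv y=\bv X\bs\beta+\sigma\bs\xi$ with $\bs\xi\sim\mathcal N(\bv 0,\bv I)$\;
Obtain a point $\hat{\bv w}$ near a KKT point of \eqref{eq:qr}\;
Set $\hat{\bv u}=H^2(\sqrt n\,\hat{\bv w}_{1:p}-\bar{\bv w})$ and read off the variables $\bv b$\;
Round every register and $\bv o$ to Boolean vectors, and read their input wires\;
Return an end or a collision among these strings\;
\end{algorithm}

\section{Hardness Proof}\label{sec:proof}
We treat the three steps in order, beginning with the shape of the defect near its zeros.

\begin{lemma}\label{lem:defect}
Let $\bs\theta$ be Boolean, let $\bv x\in[0,1]^K$ have $D=D(\bv x,\bs\theta)\le4$, and let $\bv q$ be the rounding of $\bv x$. Then $\bv q$ is a record with meter $\bs\theta$, and
\[
\|\bv x-\bv q\|_1\le D/20,\qquad\langle\nabla_{\bv x}D,\bv x-\bv q\rangle\ge D/2 .
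\]
\end{lemma}
\begin{proof}
Put $\Delta_i=|x_i-q_i|$. Then $x_i(1-x_i)=\Delta_i(1-\Delta_i)\ge\Delta_i/2$, so $\sum_i\Delta_i\le D/20\le1/5$. The integer $\phi_r(\bv q,\bs\theta)$ has size at most $\sqrt{1/10}+2/5<1$, so it vanishes. The inner product equals $40\big(\sum_i\Delta_i(1-2\Delta_i)+2\sum_r\phi_r(\bv x,\bs\theta)^2\big)$, and $1-2\Delta_i\ge(1-\Delta_i)/2$.
\end{proof}

\begin{theorem}[Hardness at Relative Accuracy]\label{thm:cubic}
Let $\bv b$ be a relative $\eta$-KKT point of \eqref{eq:F}, and let $\|\hat{\bv b}-\bv b\|_\infty\le\frac14$. Then the last two steps of Algorithm~\ref{alg}, applied to $\hat{\bv b}$, solve the instance of \textsc{Line}.
\end{theorem}
\begin{proof}
The \emph{weight} of a summand of \eqref{eq:F} is its power of $\delta$. For a variable or a register, let $W$ be the largest weight of a summand containing it. Then $\omega_i=O_M(W)$ for its coordinates. Summing \eqref{eq:rel} over a register $\bv x$ gives
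\begin{equation}\label{eq:radial}
\langle\nabla_{\bv x}F,\bv x-\bv q\rangle\le O_M(\eta W)\qquad\text{for every Boolean $\bv q$.}
\end{equation}
Each latch, flag or gate $s$ first occurs in a summand $WsA$, where $A$ does not contain $s$. Thus $\partial F/\partial s=W(A+O_M(\delta))$, and \eqref{eq:rel} gives
\begin{equation}\label{eq:switch}
A\le-\tfrac12\ \Longrightarrow\ s=1-O_M(\eta),\qquad\qquad A\ge\tfrac12\ \Longrightarrow\ s=O_M(\eta).
\end{equation}

\emph{Step 1: All flags and gates are within $O_M(\eta)$ of Boolean values.} We proceed in order of decreasing weight. Every such estimate comes directly from \eqref{eq:switch}, so errors do not accumulate. Consider a register $\bv x$. Its target involves only flags already treated. Let $D(\bv x)$ be its defect at the rounded target. Rounding changes the defect and its gradient by $O_M(\eta)$.

If $D(\bv x)>2$, call $\bv x$ \emph{free}. Its flag is then $O_M(\eta)$ by \eqref{eq:switch}.

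If $D(\bv x)\le2$, call $\bv x$ \emph{locked}. Its latch is then at least $\frac12$. Let $\bv q$ be its rounding. By Lemma~\ref{lem:defect}, the left side of \eqref{eq:radial} is at least $W(D(\bv x)/4-O_M(\delta))$, so $D(\bv x)=O_M(\delta)$. A locked register is therefore within $O_M(\delta)$ of a record whose meter is its rounded target, and its flag is $1-O_M(\eta)$.

By \eqref{eq:switch}, each gate is within $O_M(\eta)$ of the NAND of its rounded inputs. This includes the gates that read $(s_l,p_{l,i})$. If $\bv p_l$ is locked, both inputs are nearly Boolean. If it is free, then $A\le-\frac12$ whatever $p_{l,i}$ is.

\emph{Step 2: Records propagate.} Suppose that a register $\bv x$ is pulled by a summand $\delta^js\|\bv x-\bv x'\|^2$, where $(\bv x,\bv x',s)$ is one of
\[
(\bv r_L,\bv o,1),\qquad(\bv r_{l-1},\bv r_l,s_l'),\qquad(\bv p_l,\bv r_l,s_l').
\]
Suppose also that $s\ge\frac12$, and that $\bv x'$ is within $O_M(\delta)$ of a record $\bv q'$ whose meter is the rounded target of $\bv x$. We claim that $\bv x$ is locked or gives a collision.

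If $D(\bv x)\le4$ and $\bv x$ does not round to $\bv q'$, Lemma~\ref{lem:defect} gives a collision. Exclude this case, assume that $\bv x$ is free, and apply \eqref{eq:radial} with $\bv q'$. The summands contribute as follows.
\begin{itemize}
\item The latch term contributes a nonnegative amount if $2<D(\bv x)\le4$, by Lemma~\ref{lem:defect}. It contributes $O_M(\eta W)$ if $D(\bv x)>4$, by \eqref{eq:switch}.
\item The terms multiplied by the flag of $\bv x$ contribute $O_M(\eta W)$.
\item The pull contributes at least $\delta^j(\|\bv x-\bv q'\|^2-O_M(\delta))$.
\item Any other term containing $\bv x$ is a gate term of weight at most $\delta^{j+1}$.
\end{itemize}
In all three cases $\delta^j\ge\delta^7W$, so $\eta W\le\delta^{j+1}$. Hence $\|\bv x-\bv q'\|^2=O_M(\delta)$. Since $D(\bv q')=0$, we get $D(\bv x)=O_M(\sqrt\delta)<2$, a contradiction.

\emph{Step 3: The counter cannot rest.} Let $\theta$ be the number with the rounded digits $s_1,\dots,s_m$. If $\theta>0$, the last locked checkpoint holds a vertex $x$ with meter $\theta-1$. Unless $x$ is an end, $\bv o$ is close to a record with meter $\theta$. The latter also holds when $\theta=0$.

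Since $\theta$ is the meter of a vertex, it has a zero digit. Let $l$ be the position of the last one. The registers $\bv r_L,\dots,\bv r_l,\bv p_l$ all have rounded target $\theta$. By Step 2, either a collision appears or they are all locked in turn. But $\bv p_l$ is free, because its flag rounds to zero. So we obtain an end or a collision.

The vectors that supply it are within $\frac15$ of Boolean vectors in each coordinate. As $\frac15+\frac14<\frac12$, they round in the same way for $\hat{\bv b}$.
\end{proof}

We turn to the concave program. Let the entries of $\bs\nu$ be independent $\mathcal N(0,Q^{-10})$ variables. Call $\bs\nu'$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\bs\nu'\|_\infty\le Q^{-4},\qquad\|\bs\nu'-\bs\nu\|_\infty\le2^{-J_*}Q^{-5}.
\end{equation}
Consider a KKT point of \eqref{eq:cp} with an admissible perturbation $\bs\nu'$. It is feasible, and $\nabla\Phi+\sum_i\pi_i\bv a_i=\bv 0$ for multipliers $\pi_i\ge0$ that vanish on slack constraints. The \emph{force} of a group of constraints is its contribution to $\sum_i\pi_i\bv a_i$. Let $\bar{\bv b}$ be the projection of $\bv b$ onto the cube.

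\begin{lemma}\label{lem:planes}
A function $f$ installed with cost $c$ exerts the force $c\,(\nabla f+O(Q^{-2}))$ on its arguments.
\end{lemma}
\begin{proof}
Stationarity in $e$ requires some plane to be active. Then $e\le C_0$ is slack, so the multipliers of the planes sum to $c$. Let $\bv x$ be the argument of $f$. Let $T$ be an active plane, tangent at $\bv x'$, and let $T_0$ be the plane at the grid point nearest to $\bv x$. Feasibility gives
\[
f(\bv x)-T(\bv x)\le f(\bv x)-T_0(\bv x)+2Q^{-4}=O(Q^{-4}).
\]
By strong convexity, $\|\bv x-\bv x'\|=O(Q^{-2})$. Hence $T$ has slope $\nabla f(\bv x)+O(Q^{-2})$.
\end{proof}

For a ladder of depth $J$, let $\nu_k^\pm$ be the noise in its constraints $\pm2v_k-v_{k+1}\le1$. Define its \emph{phases} by
\begin{equation}\label{eq:phase}
Z_0=-\tfrac13,\qquad Z_{k+1}=2|Z_k|-1+\tfrac{13}2\,\nu_k^{\sgn Z_k}.
\end{equation}
The ladder is \emph{regular} if $4/Q\le|Z_k|\le1-4/Q$ for all $k\le J$. For $b\in[0,1]$, the map $v\mapsto v+\frac b4(1-v^2)$ is a bijection of $[-1,1]$ with derivative at least $\frac12$. Let $v(\cdot,b)$ be its inverse, and put $G(\zeta,b)=h_b(v(\zeta,b),b)$. This function is bounded and Lipschitz.

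The next lemma is the key to the construction. The program may have very many KKT points, but they all share the same phases.

\begin{lemma}[Phase Property]\label{lem:phase}
A ladder of depth $J$ on $b$ exerts a force $O(4^{-J})$ on $b$. If it is regular, this force is $4^{-J}\big(G(Z_J,\bar b)+O(1/Q)\big)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:planes} the force is $4^{-J}(h_b(v_J,b)+O(Q^{-2}))$, which proves the first claim. It remains to locate $v_J$.

Write the multipliers of the two constraints at level $k$ as $\frac124^{-k}\pi_k^\pm$, and set $t_k=\pi_k^+-\pi_k^-$ for $k<J$. Let $4^{-J}t_J$ be the force on $v_J$ of the planes and of the constraint $v_J\le1$. Stationarity in $v_0$ and in $v_{k+1}$ reads
\begin{equation}\label{eq:stat}
t_0-\tfrac{13}{15}v_0=-\tfrac2{45},\qquad \pi_k^++\pi_k^-=\tfrac12(1+t_{k+1}).
\end{equation}
Let $\bar t_k$ be $t_k$ clipped to $[-1,1]$, and let $E$ be a large constant multiple of $Q^{-2}$. We show by downward induction that
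\begin{equation}\label{eq:inv}
|\bar t_k-v_k|\le\tfrac1{14}(1-|\bar t_k|)+E .
\end{equation}

Let $k=J$. If the constraint $v_J\le1$ is active, then $v_J=1+O(Q^{-4})$ and $t_J\ge1-O(Q^{-2})$, which suffices. Otherwise
\begin{equation}\label{eq:bottom}
t_J=v_J+\tfrac b{30}(1-v_J^2)+O(Q^{-2}).
\end{equation}
For $|v|\le1$ and $b\in[0,1]$, the number $t=v+\frac b{30}(1-v^2)$ lies in $[-1,1]$ and satisfies $|t-v|\le\frac1{15}(1-|v|)\le\frac1{15}(1-|t|+|t-v|)$. This gives \eqref{eq:inv}.

Now let $k<J$. Put $t^*=\frac12(1+\bar t_{k+1})=\min\{1,\pi_k^++\pi_k^-\}$ and $v^*=\frac12(1+v_{k+1})$. The induction hypothesis and the constraints say that
\[
|t^*-v^*|\le\tfrac1{14}\min\{t^*,1-t^*\}+\tfrac E2,\qquad \pm v_k\le v^*+\tfrac12{\nu'}_k^{\pm}.
\]
\begin{itemize}
\item \textit{Case 1}: $\pi_k^+>0=\pi_k^-$. Then $\bar t_k=t^*$ and $|t^*-v_k|\le\frac1{14}\min\{t^*,1-t^*\}+E$, so \eqref{eq:inv} holds. Also $t_k-\frac{13}{15}v_k\ge t^*-\frac{13}{15}(\frac{15}{14}t^*+E)\ge-E$.
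\item \textit{Case 2}: $\pi_k^->0=\pi_k^+$. By symmetry, \eqref{eq:inv} holds and $t_k-\frac{13}{15}v_k\le E$.
\item \textit{Case 3}: both multipliers vanish. Then $t_k=t^*=0$ and $v^*\le E/2$, so $|v_k|\le E$.
\item \textit{Case 4}: both are positive. Both constraints are active, so $|v^*|,|v_k|\le\frac12Q^{-4}$. Hence $t^*\le\frac7{13}(E+Q^{-4})<1$ and $|t_k|\le t^*$. It follows that $|t_k|+|v_k|\le E$.
\end{itemize}
This proves \eqref{eq:inv}.

Define $\zeta_k=\frac{15}2(t_k-\frac{13}{15}v_k)$, so that $\zeta_0=-\frac13$ by \eqref{eq:stat}. The four cases show that $\zeta_k>8E$ forces Case 1, and $\zeta_k<-8E$ forces Case 2. In those two cases, $t_{k+1}=\pm2t_k-1$ and $v_{k+1}=\pm2v_k-1-{\nu'}_k^\pm$. Therefore
\[
\zeta_{k+1}=2|\zeta_k|-1+\tfrac{13}2\,{\nu'}_k^{\sgn\zeta_k}\qquad\text{whenever }|\zeta_k|>8E.
\]
For a regular ladder, comparison with \eqref{eq:phase} and \eqref{eq:adm} gives, by induction on $k$, that $|\zeta_k-Z_k|\le7(2^k-1)2^{-J_*}Q^{-5}$. Indeed, this bound keeps $|\zeta_k|\ge3/Q>8E$ and $\sgn\zeta_k=\sgn Z_k$.

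In particular $\zeta_J\le1-3/Q$. The constraint $v_J\le1$ is then slack, since otherwise $\zeta_J\ge1-O(Q^{-2})$. Now \eqref{eq:bottom} gives $Z_J=v_J+\frac b4(1-v_J^2)+O(1/Q)$, so $v_J=v(Z_J,\bar b)+O(1/Q)$.
\end{proof}

The phases depend on the noise alone, and their law can be found by unfolding \eqref{eq:phase}.

\begin{lemma}[Equidistribution Property]\label{lem:equi}
Let $Y=Z_J$ if the ladder is regular, and $Y=2$ otherwise. The law of $Y$ is within $O(J_*/Q)$ of the uniform law on $[-1,1]$ in total variation.
\end{lemma}
\begin{proof}
The function $\Theta(x)=1-4\dist(x,\mathbb Z)$ satisfies $\Theta(2x)=2|\Theta(x)|-1$. Let $\Xi_k=\frac{13}2\nu_k^{\sgn Z_k}$. Define $U_0=\frac13$ and $U_{k+1}=2U_k\pm\Xi_k/4$, taking the sign of the right derivative of $\Theta$ at $2U_k$. Both signs are determined by the noise at earlier levels. So the increments $\pm\Xi_k/4$ are independent centered Gaussians, and $U_k$ is Gaussian with mean $\pm\frac13$ modulo $1$.

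Let $\mathcal E$ be the event that $|\Xi_k|\le1/Q$ and $\dist(U_k,\frac14\mathbb Z)\ge1/Q$ for all $k$. On $\mathcal E$, the function $\Theta$ is affine between $2U_k$ and $U_{k+1}$. Hence $Z_k=\Theta(U_k)$ by induction, and the ladder is regular.

Points within $1/Q$ of $\frac14\mathbb Z$ are at least $\frac1{24}$ away from $\pm\frac13+\mathbb Z$. A centered Gaussian density $\varphi$ of any variance is unimodal and satisfies $\varphi(x)\le1/(2|x|)$. So, for $k\ge1$, the density of $U_k$ modulo $1$ at such points is at most $2\varphi(\frac1{24})+1\le25$. Together with the Gaussian tail of $\Xi_k$, this gives $\Pr(\mathcal E^c)=O(J/Q)$.

By \eqref{eq:J}, the standard deviation of $U_J$ exceeds $Q$. By unimodality, its density modulo $1$ is $1+O(1/Q)$. Finally, $\Theta$ maps the uniform law modulo $1$ to the uniform law on $[-1,1]$.
\end{proof}

Averaging over the ladders now produces the missing concave terms of \eqref{eq:split}.

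\begin{theorem}[Noise Cancellation Property]\label{thm:noise}
With probability at least $1-e^{-Q}$ over $\bs\nu$, the following holds. For every admissible $\bs\nu'$ and every KKT point of \eqref{eq:cp} perturbed by $\bs\nu'$, the vector $\bar{\bv b}$ is a relative $\eta$-KKT point of $F$.
\end{theorem}
\begin{proof}
The substitution $\zeta=v+\frac b4(1-v^2)$ gives
\begin{equation}\label{eq:mean}
\frac12\int_{-1}^1G(\zeta,b)\,d\zeta
=\frac b{450}+\frac1{60}\int_{-1}^1\Big(v-\frac{v^3}3\Big)\Big(1-\frac{bv}2\Big)dv
=\frac b{450}-\frac b{225}=-\frac b{450}.
\end{equation}
The $R_i\ge Q^3$ ladders on $b_i$ use disjoint constraints, so their variables $Y$ are independent and identically distributed. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that an empirical distribution function of $R$ samples is uniformly within $x$ of the true one, except with probability at most $2e^{-2Rx^2}$. Apply it with $x=1/Q$ for each $i$. The total failure probability is at most $2Qe^{-2Q}\le e^{-Q}$.

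Outside this failure event, Lemma~\ref{lem:equi} shows that a fraction $O(J_*/Q)$ of the ladders on $b_i$ is irregular. Integration by parts shows that the average of $G(Z_{J_i},b)$ over the regular ones is within $O(J_*/Q)$ of \eqref{eq:mean}, simultaneously for all $b\in[0,1]$. By Lemma~\ref{lem:phase}, at every KKT point the ladders exert on $b_i$ the total force
\[
R_i4^{-J_i}\big(-\bar b_i/450+O(J_*/Q)\big)=-8\omega_i\bar b_i+O(\omega_iJ_*/Q).
\]
By Lemma~\ref{lem:planes} and \eqref{eq:split}, stationarity in $b_i$ becomes
\[
\partial_iF(\bar{\bv b})=\pi^{\rm low}-\pi^{\rm up}+O(\omega_iJ_*/Q),
\]
where $\pi^{\rm low}$ and $\pi^{\rm up}$ are the multipliers of the bounds on $b_i$. At most one of them is positive. That one is $O(\omega_i)$, since $|\partial_iF|\le3\omega_i$, and $\bar b_i$ is then within $Q^{-4}$ of the corresponding endpoint. Thus \eqref{eq:rel} holds with $O(J_*/Q)$ in place of $\eta$. This is at most $\eta$ by \eqref{eq:J} and the choice of $Q$.
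\end{proof}

It remains to check that the check loss acts as an exact penalty at \emph{every} KKT point.

\begin{lemma}[Exact Penalty Property]\label{lem:embed}
Suppose that $\bs\nu'=2H^3(\bv y'-\bv X\bs\beta)$ satisfies $\|\bs\nu'\|_\infty\le Q^{-4}$. If $\bv w$ is a KKT point of \eqref{eq:qr} for the data \eqref{eq:design} and the response $\bv y'$, then $\bv u=H^2(\sqrt n\,\bv w_{1:p}-\bar{\bv w})$ is a KKT point of \eqref{eq:cp} perturbed by $\bs\nu'_{1:N}$.
\end{lemma}
\begin{proof}
Since $n\,g_{\lambda,\gamma}(w)=g_{\Lambda,\gamma}(\sqrt n\,w)$, we may work with $\tilde{\bv w}=\sqrt n\,\bv w$, $\tilde{\bv X}=\bv X/\sqrt n$ and $g=g_{\Lambda,\gamma}$.

Let $j>p$. Column $j$ has an entry $1$ in a row that involves no other coefficient, and the response in that row lies in $(-1,2)$. The other entries of the column have total size $O_Q(1/H)$. If $|\tilde w_j|\ge2$, then $\tilde{\bv X}_{:,j}\T\bs\Psi$ is nonzero with sign opposite to $\tilde w_j$, so it is not in $\partial g(\tilde w_j)$. If $0<|\tilde w_j|<2$, then $|\tilde{\bv X}_{:,j}\T\bs\Psi|<2\le\Lambda-2\le|g'(\tilde w_j)|$. Hence $\tilde w_j=0$.

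The residuals in the upper block are therefore $(\bv d+\bs\nu'-\bv A\bv u)/(2H^3)$. For these rows put $\pi_i=\tau-\Psi_i\in[0,1]$. It equals $0$ for a positive residual and $1$ for a negative one. By \eqref{eq:colsum}, the KKT condition for $j\le p$ is
\begin{equation}\label{eq:kktj}
\tfrac1{2H}\bv A_{:,j}\T\bs\pi\in g'(\bar w_j)-\kappa c_j-\partial g(\tilde w_j).
\end{equation}
The right side is $O_Q(1)$. If $|u_j|>3B$, one group of $2H^2$ appended rows has $\pi_i=1$ and the opposite group has $\pi_i=0$. The left side then has size at least $H/2$, which is impossible. So $\|\bv u\|_\infty\le3B$, and each $\tilde w_j$ lies in the same zone of $g$ as $\bar w_j$. Equation \eqref{eq:kktj} becomes
\begin{equation}\label{eq:final}
\bv A\T\bs\pi+2H\kappa\,\nabla\Phi(\bv u)=\bv 0 .
\end{equation}
If $\pi_i>0$, then $(\bv A\bv u)_i\ge d_i+\nu_i'\ge\frac14$. Multiplying \eqref{eq:final} by $\bv u$ gives $\|\bs\pi\|_1=O_Q(H\kappa)=O_Q(1/H)<1$. Thus no residual is negative, and $\bv u$ is feasible. Then $\|\bv u\|_\infty\le B$, so the appended rows are slack. Dividing \eqref{eq:final} by $2H\kappa$ gives the KKT conditions of \eqref{eq:cp}.
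\end{proof}

The three steps combine into the main result.

\begin{theorem}[Hardness under Gaussian Noise]\label{thm:main}
Fix MCP or SCAD, and rational $\tau$, $\gamma$ and $\alpha\in(0,1)$. There is $c>0$ such that the following holds. From any instance of \textsc{Line} one can compute, in deterministic polynomial time, rational $\bv X\in\mathbb R^{n\times P}$, $\bs\beta$, $\lambda$ and $\sigma$ with $n/2\le P\le n$ and
\[
\Big\|\frac{\bv X\T\bv X}n-\bv I\Big\|\le n^{-c},\quad
\|\bs\beta\|_0\le n^\alpha,\quad \|\bs\beta\|_\infty\le2\gamma\lambda,\quad
\lambda\asymp\sqrt{\frac{\log P}n},\quad \sigma\ge n^{-\alpha}.
\]
Let $\bv y=\bv X\bs\beta+\sigma\bs\xi$ with $\bs\xi\sim\mathcal N(\bv 0,\bv I)$. With probability at least $1-\exp(-n^c)$, Algorithm~\ref{alg} recovers a solution of the instance from every $\hat{\bv w}$ such that
\begin{equation}\label{eq:radius}
\|\hat{\bv w}-\bv w\|_\infty\le n^c\,\frac{\sigma}{\sqrt n}
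\end{equation}
for some KKT point $\bv w$ of \eqref{eq:qr}. Here $\bv w$ may be a KKT point for $\bv y$, or for any $\bv y'$ with $\|\bv y'-\bv y\|_\infty\le2^{-n^\alpha}$.
\end{theorem}
\begin{proof}
The numbers $Q$, $H$ and $n$, and all encoding lengths, are polynomial in $M$. Since $n$ is a fixed power of $Q$, we can choose $c$ with $n^c=\sqrt Q$. We also have $n^\alpha\ge H^4$, and $\bv A$ has $O_Q(H^2)$ rows. This gives the bounds on $P$, $\bs\beta$, $\lambda$ and $\sigma$.

In $\bv X\T\bv X/n$, the appended rows contribute the diagonal entries $\frac12((1+\chi_j)^2+1)=1+O_Q(1/H)$ for $j\le p$. The original $N$ rows contribute $O_Q(H^{-2})$, and $\|\bv d\|/(2H^3)=O_Q(1/H)$. Hence $\|\bv X\T\bv X/n-\bv I\|=O_Q(1/H)\le n^{-c}$.

The vector $2H^3(\bv y-\bv X\bs\beta)=Q^{-5}\bs\xi$ has the law required in Theorem~\ref{thm:noise}. The event of that theorem and the bound $\|\bs\xi\|_\infty\le Q/2$ hold together with probability at least $1-e^{-Q}-2ne^{-Q^2/8}\ge1-\exp(-n^c)$. On this event each permitted $\bv y'$ gives a vector $\bs\nu'$ that satisfies \eqref{eq:adm}, because $2H^32^{-n^\alpha}\le2^{-J_*}Q^{-5}$.

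By Lemma~\ref{lem:embed} and Theorem~\ref{thm:noise}, every KKT point $\bv w$ then gives a relative $\eta$-KKT point $\bar{\bv b}$ of $F$. Under \eqref{eq:radius}, $\|\hat{\bv u}-\bv u\|_\infty\le H^2n^c\sigma\le\frac15$. The variables read from $\hat{\bv u}$ are thus within $\frac14$ of $\bar{\bv b}$, and Theorem~\ref{thm:cubic} applies.
\end{proof}

\section{Consequences for Algorithms}\label{sec:cons}
The design has full column rank, so \eqref{eq:qr} is coercive and KKT points exist. Below, an algorithm may be randomized, may know $\bs\beta$ and $\sigma$, and may read as many bits of $\bv y$ as its running time allows.

\begin{corollary}\label{cor}
Unless UEOPL can be solved in randomized polynomial time, no algorithm does any of the following on all the models of Theorem~\ref{thm:main}, even with only inverse-polynomial probability over the noise and its own coins:
\begin{enumerate}
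\item find, in polynomial time, a point within the distance \eqref{eq:radius} of a KKT point, or of a local minimizer;
\item do the same for the smoothed problem with $\mu\le2^{-n^\alpha}$;
\item find an $\varepsilon$-KKT triple in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Polynomially many bits of a Gaussian vector can be sampled in polynomial time with negligible statistical error. Run Algorithm~\ref{alg} with the assumed solver. In the last two cases, apply Lemma~\ref{lem:smooth}, with $\varepsilon_0=2^{-\lceil n^\alpha\rceil}$ in the third. By Theorem~\ref{thm:main}, a run solves \textsc{Line} with inverse-polynomial probability. Solutions can be checked, so polynomially many runs suffice.
\end{proof}

Consider any method whose iterations take polynomial time, whether it has one loop or two. Under the hypothesis of the corollary, its distance to the KKT set after $k$ iterations cannot be bounded by $\mathrm{poly}(n)\,k^{-a}$ for any $a>0$. Residual bounds such as those of \cite{siad,yuan,lin} therefore have no polynomial counterpart for the iterates. Likewise, its residual cannot be bounded by $\mathrm{poly}(n)\exp(-k/\mathrm{poly}(n))$.

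\begin{remark}
The loss is responsible for this. On the same data, $\frac1{2n}\|\bv y-\bv X\bv w\|^2+\sum_jg_{\lambda,\gamma}(w_j)$ is strongly convex with modulus $1-\varrho-n^{-c}>0$ for large $n$. The proximal gradient method minimizes it at a linear rate that depends only on $\gamma$.
\end{remark}

\begin{remark}
The theorem concerns computing the estimator, not estimating $\bs\beta$. Its designs are deterministic, have rows of high leverage, and need many bits of precision. The noise level is at least $n^{-\alpha}$ but is not constant. Some true coefficients lie in the concave zone of the penalty, so the signal condition of \cite{fanxuezou} does not hold.
\end{remark}

\section{Conclusions}\label{sec:concl}
Locating a stationary point of MCP- or SCAD-penalized quantile regression is UEOPL-hard, even with Gaussian errors and a nearly orthonormal design. A polynomial-time guarantee must therefore use more than random errors and eigenvalue conditions, for example strong signals, a fixed amount of smoothing, or further properties of the design. Two questions are left open here: whether the noisy problem is hard for the larger class CLS, and how hard it is for designs with independent random rows.

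\end{document}
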